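\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\val}{\mathit{val}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\old}{\mathit{old}}
\newcommand{\new}{\mathit{new}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{On the trade-off between fresh clocks and order constraints in symbolic encodings of weak memory concurrency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
SAT/SMT-based bounded model checkers describe concurrent executions by comparing symbolic clocks. Horn and Kroening encoded three weak memory axioms for $N$ accesses to a location with $O(N^2)$ comparisons, using one fresh clock per acquire. We ask how many comparisons a given number of fresh clocks can save. We answer this for quantifier-free encodings that keep a clock for every access, use clocks only in comparisons, and may have any number of Boolean variables. With $\kappa N$ fresh clocks, for constant $\kappa$, the optimum for the worst mix of releases and acquires is $N^{\theta(\kappa)+o(1)}$. The exponent $\theta(\kappa)$ is $2$ for $\kappa<1/2$. It drops to $5/3$ at $\kappa=1/2$, drops again at each of $2/3,3/4,4/5,\ldots$, and equals $1+1/(1+\kappa)$ for $\kappa\ge1$. In particular, one fresh clock per acquire leaves $\Omega(N^2)$ comparisons necessary if acquires form a fixed fraction below one half of the accesses, whereas $O(N^{5/3}\log^2N)$ suffice if they form at least half. The subquadratic encodings come from a randomized construction.
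\end{abstract}

\section{Introduction}

A bounded model checker can avoid enumerating the interleavings of a concurrent program by giving each memory access a symbolic \emph{clock} and leaving it to a SAT/SMT solver to order the clocks. The memory model then becomes a formula over comparisons between clocks, which we call \emph{order constraints}. This paper is about how many order constraints such a formula needs.

For $N$ accesses to one location, the encoding of Alglave, Kroening and Tautschnig~\cite{AKT} has $O(N^3)$ order constraints. Horn and Kroening~\cite{HK} characterized the write-coherence, synchronizes-with and from-read axioms in terms of least upper bounds in partial strings. By naming one least upper bound for each acquire, they reduced the count to $O(N^2)$. Their formula is spelled out in~\cite{HHK}. Later work prunes constraints by static analysis~\cite{GPFHM} or moves the axioms into a dedicated theory solver~\cite{HSF}. In propositional logic, the power of auxiliary variables has been studied in its own right, e.g.~\cite{KSV,EKMS,S}.

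With enough auxiliary variables, another method becomes available: one can sort the accesses by sending them through a permutation network. This is how memory is checked in proof systems for RAM programs~\cite{BCGT}, and it takes on the order of $N\log N$ intermediate values. Networks of fixed depth $k$ were studied by Pippenger and Yao~\cite{PY}, who showed that $\Omega(N^{1+1/k})$ edges are necessary and $O(N^{1+1/k}(\log N)^{1/k})$ are sufficient. However, a network spends at least one intermediate vertex on every item that it does not route directly. The encoding of~\cite{HK} has fewer fresh clocks than accesses.

This raises a question that, to our knowledge, has not been asked: \emph{how many order constraints are needed for a given number of fresh clocks?} In particular, is the quadratic encoding optimal for the number of clocks that it spends? We know of no earlier superlinear lower bound for these axioms, and of no subquadratic encoding with fewer than $N$ fresh clocks.

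We consider all quantifier-free formulas that express the three axioms in terms of the clocks and values of the accesses, with $\kappa N$ fresh clocks and arbitrarily many Boolean variables. Clocks may be compared, but there is no arithmetic on them and there are no function symbols (Definition~\ref{def:encoding}). The answer is governed by the following exponent, where $r$ ranges over the positive integers:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|ccccccc}
\toprule
$\kappa$ & $[0,\frac12)$ & $[\frac12,\frac23)$ & $[\frac23,\frac34)$ & $\cdots$ & $[\frac{r-1}{r},\frac{r}{r+1})$ & $\cdots$ & $[1,\infty)$\\
$\theta(\kappa)$ & $2$ & $\frac53$ & $\frac85$ & $\cdots$ & $1+\frac{r}{2r-1}$ & $\cdots$ & $1+\frac1{1+\kappa}$\\
\bottomrule
\end{tabular}
\end{center}
We prove three things, each for constant $\kappa$:
\begin{enumerate}
\item If acquires form a fixed fraction, at most one half, of the accesses, then \emph{every} encoding has $\Omega(N^{\theta(\kappa)})$ distinct order constraints (Theorem~\ref{thm:lower}).
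\item For every mix of releases and acquires, there is an encoding of total size $N^{\theta(\kappa)+o(1)}$. It has $O(N^{\theta(\kappa)}\log^2N)$ order constraints if $\kappa$ is rational or less than one (Theorem~\ref{thm:main}). This includes the points where $\theta$ jumps.
\item The budget of~\cite{HK}, one fresh clock per acquire, lies \emph{exactly on the first jump} when half of the accesses are acquires. The optimum is then $N^{5/3}$ up to a factor $O(\log^2N)$. For any smaller fixed fraction of acquires, the quadratic encoding is asymptotically optimal for its budget (Corollary~\ref{cor:acquire}).
\end{enumerate}
At an integer $\kappa=k-1$, the exponent agrees with that of depth-$k$ networks. The jumps below $\kappa=1$ and the continuous curve above it have a different source: a fresh clock that \emph{equals} the clock of an access can be compared with both the predecessor and the successor of that access.

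Section~\ref{sec:graphs} translates between encodings and graphs. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs graphs that meet them.

\section{Encodings and comparison graphs}
\label{sec:graphs}

We first fix the notion of encoding. We then relate it, in both directions, to a property of graphs (Propositions~\ref{prop:tograph} and~\ref{prop:fromgraph}). Throughout, $X$ is a set of $N$ events on one memory location, each of which is a \defn{release} or an \defn{acquire}. Asymptotic notation refers to $N\to\infty$, and hidden constants may depend on all fixed parameters.

\begin{definition}[Consistent valuation]
A \defn{valuation} gives each $e\in X$ a \defn{clock} $c_e\in\mathbb N$ and a \defn{value} $\val_e\in\{0,1\}$. Write $e\prec e'$ if $c_e<c_{e'}$. The valuation is \defn{consistent} if there is a function $\rf$ from acquires to releases such that, for all acquires $l$ and releases $s\neq s'$, we have $\val_l=\val_{\rf(l)}$ and
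\begin{itemize}
\item $s\prec s'$ or $s'\prec s$ (write coherence),
\item $\rf(l)\prec l$ (synchronizes-with),
\item $\rf(l)\prec s$ implies $l\prec s$ (from-read).
\end{itemize}
\end{definition}

A valuation describes a partial string in which events with equal clocks are concurrent. As in~\cite[Theorem~3]{HK}, it is consistent exactly if no release shares its clock with another event, and every acquire is preceded by a release and has the value of the latest such release.

\begin{definition}[Encoding]
\label{def:encoding}
Let $Z$ be a finite set disjoint from $X$. The variables $c_z$ with $z\in Z$ range over $\mathbb N$ and are called \defn{fresh clocks}. An \defn{order constraint} is an atom $c_u<c_w$, $c_u\le c_w$ or $c_u=c_w$ with $u,w\in X\cup Z$. An \defn{encoding} is a Boolean combination $\varphi$ of order constraints, the variables $\val_e$ and further Boolean variables that is
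\begin{itemize}
\item \defn{sound}: every model of $\varphi$ restricts to a consistent valuation, and
\item \defn{complete}: every consistent valuation with pairwise distinct clocks extends to a model of $\varphi$.
\end{itemize}
\end{definition}

The cubic and the quadratic formula for a location in~\cite{HHK} are encodings, once guards are set to true and the selection of $\rf$ is written in Boolean variables. Our lower bounds count distinct order constraints, while our upper bounds count their occurrences.

\begin{remark}
Completeness for distinct clocks is all that bounded model checking requires. The rest of the formula in~\cite{HHK} uses clocks only to demand strict inequalities along the preserved program order. Breaking ties preserves these inequalities as well as consistency. So replacing one encoding by another preserves satisfiability.
\end{remark}

\begin{definition}[Comparison graph]
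The \defn{comparison graph} of an encoding has vertex set $X\cup Z$. Two distinct vertices are adjacent if their clocks occur together in an order constraint. We call the vertices in $Z$ \defn{fresh}, and write $\|G\|$ for the number of edges of a graph $G$.
\end{definition}

\begin{definition}[Realization]
A graph $G$ on $X\cup Z$ \defn{realizes} an ordering $x_1,\ldots,x_N$ of $X$ if there are pairwise disjoint connected vertex sets $B_1,\ldots,B_N$, called \defn{bags}, such that $x_i\in B_i$ for all $i$, and an edge joins $B_i$ to $B_{i+1}$ for all $i<N$. The pairs $(x_i,x_{i+1})$ are the \defn{steps} of the ordering. The graph is \defn{$d$-universal} if it realizes every ordering with bags of at most $d+1$ vertices.
\end{definition}

In other words, $G$ contains the path $x_1\cdots x_N$ as a rooted minor. Each bag contains exactly one event.

\begin{example}
\label{ex:star}
Let $z$ be adjacent to $x_1$, $x_2$ and $x_3$. The bags $\{x_1\},\{x_2,z\},\{x_3\}$ correspond to the constraints $c_{x_1}<c_z$, $c_z=c_{x_2}$ and $c_z<c_{x_3}$. One fresh clock thus serves two steps. If each of $N/2$ fresh vertices has $\Delta$ neighbours, then together they cover $O(N\Delta^3)$ triples. This suggests $\Delta\approx N^{2/3}$ for $\kappa=1/2$.
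\end{example}

\begin{proposition}[From encodings to graphs]
\label{prop:tograph}
Suppose that a consistent valuation has $x_1\prec\cdots\prec x_N$ and that no step of this ordering consists of two acquires. Then the comparison graph of every encoding realizes the ordering.
\end{proposition}
\begin{proof}
Extend the valuation to a model, and write $\tau_i=c_{x_i}$ and $\tau_{N+1}=\infty$. Call a walk \emph{rising} if the clocks along it never decrease. We claim that for each $i<N$ there is a rising walk from $x_i$ to $x_{i+1}$.

Let $D$ consist of the vertices reachable from $x_i$ by a rising walk, together with those whose clock exceeds $\tau_{i+1}$. If an edge joins $u\in D$ to $w\notin D$, then $c_u>c_w$. Adding $\tau_{i+1}-\tau_i$ to all clocks in $D$ therefore changes the truth value of no atom, and gives another model. If $x_{i+1}\notin D$, then $x_i$ and $x_{i+1}$ have equal clocks in this model. One of them is a release, which contradicts soundness. This proves the claim.

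Let $B_i$ be the component of $x_i$ in the subgraph induced by $\{u\mid\tau_i\le c_u<\tau_{i+1}\}$. These sets are disjoint. On a rising walk from $x_i$ to $x_{i+1}$, the vertices with clock below $\tau_{i+1}$ form an initial part, which lies in $B_i$. The remaining part has clock $\tau_{i+1}$ throughout and ends in $x_{i+1}$, so it lies in $B_{i+1}$. Hence an edge joins the two bags. \qed
\end{proof}

\begin{proposition}[From graphs to encodings]
\label{prop:fromgraph}
Fix $d\ge0$. Let $G$ be a $d$-universal graph on $X\cup Z$ with $n$ vertices. For every mix of releases and acquires, there is an encoding with $|Z|$ fresh clocks, $O(n+\|G\|)$ order constraints and total size $O((n+\|G\|)\log N)$.
\end{proposition}
\begin{proof}
Using Boolean variables, give each vertex $u$ a position $\pos_u\in\{1,\ldots,N\}$ in binary and two memory contents $\old_u,\new_u\in\{\bot,0,1\}$. Define
\begin{align*}
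\mathsf{same}(u,w)&\triangleq c_u=c_w\wedge(\pos_u,\old_u,\new_u)=(\pos_w,\old_w,\new_w),\\
\mathsf{next}(u,w)&\triangleq c_u<c_w\wedge\pos_u+1=\pos_w\wedge\new_u=\old_w.
\end{align*}
For $0\le j\le2d$, let $\mathsf{link}_j$ be $\mathsf{next}$ if $j=d$ and $\mathsf{same}$ otherwise. Let $\Gamma(w)$ consist of $w$ and its neighbours. With further Boolean variables $P_{u,j}$, let $\varphi$ be the conjunction of the following:
\begin{enumerate}
\item $\new_s=\val_s$ for each release $s$, and $\old_l=\new_l=\val_l$ for each acquire $l$;
\item $\neg P_{z,0}$ for each $z\in Z$;
\item $P_{w,j+1}\Rightarrow\bigvee_{u\in\Gamma(w)}(P_{u,j}\wedge\mathsf{link}_j(u,w))$ for each vertex $w$ and $0\le j\le2d$;
\item $(\pos_e=1\wedge\old_e=\bot)\vee P_{e,2d+1}$ for each $e\in X$;
\item $\bigvee_{e\in X}\pos_e=N$.
\end{enumerate}
This formula has the stated size.

For soundness, observe that by 2 and 3, $P_{e,2d+1}$ implies $\mathsf{next}(e',e)$ for some \emph{event} $e'$. Starting from 5 and applying 4 repeatedly, we find events $x_N,\ldots,x_1$ with $\pos_{x_i}=i$, $\mathsf{next}(x_i,x_{i+1})$ and $\old_{x_1}=\bot$. Their positions differ, so they exhaust $X$, and their clocks increase strictly with $i$. By 1 and induction, $\old_{x_i}$ is the value of the latest release before $x_i$, or $\bot$ if there is none. By 1 again, the valuation is consistent.

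For completeness, realize the ordering $x_1\prec\cdots\prec x_N$ of the given valuation with bags of at most $d+1$ vertices. Give all vertices of $B_i$ the clock of $x_i$, position $i$, and the memory contents before and after $x_i$. Treat vertices outside the bags arbitrarily. Make $P_{u,0}$ true exactly for events, and define the other $P_{u,j}$ by reading 3 as an equivalence. From $x_i$ one reaches $x_{i+1}$ by at most $d$ edges inside $B_i$, one edge between the bags, and at most $d$ edges inside $B_{i+1}$. Since $w\in\Gamma(w)$, both parts can be padded to length $d$. So 4 holds, and the other conjuncts hold by construction. \qed
\end{proof}

The same construction handles guarded events and wider values. For an event whose guard is false, replace conjunct 1 by $\old_e=\new_e$. For $b$-bit values, widen $\old$ and $\new$. Neither change adds a clock or an order constraint.

\section{Lower bounds}
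\label{sec:lower}

In this section we fix $\kappa\ge0$ and $0\le\gamma\le1/2$, and assume that exactly $\floor{\gamma N}$ events are acquires. Let $G$ be the comparison graph of an encoding with at most $\kappa N$ fresh clocks. It has $n$ vertices, where $N\le n\le(1+\kappa)N$.

\begin{definition}[Hard ordering]
List the releases and give them the values $0,1,0,1,\ldots$ in turn. Directly after each of the first $\floor{\gamma N}$ releases, insert an acquire with the same value. The \defn{type} of an event consists of its kind and this value. An ordering of $X$ is \defn{hard} if it has the same sequence of types as this list.
\end{definition}

By Proposition~\ref{prop:tograph}, $G$ realizes every hard ordering. There are at most four types, so there are at least $N!/4^N\ge(N/11)^N$ hard orderings. Each type that occurs is shared by $\Omega(N)$ events. Our first bound is a counting argument in the tradition of Shannon's bound for switching networks~\cite{Sh}.

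\begin{proposition}[Counting bound]
\label{prop:count}
$\|G\|=\Omega(N^{1+1/(1+\kappa)})$.
\end{proposition}
\begin{proof}
Given a hard ordering and its bags, take a spanning tree of each bag and one marked edge between each two consecutive bags. Root the resulting tree at $x_1$. Let every other vertex of the tree record its parent and whether the edge to its parent is marked. These records determine the bags and their order, and hence the ordering. A vertex $u$ has at most $2\deg(u)+1$ possible records, including the empty one. By the inequality of arithmetic and geometric means,
\[
(N/11)^N\le\prod_u(2\deg(u)+1)\le(1+4\|G\|/n)^n\le(1+4\|G\|/N)^{(1+\kappa)N}.
\]
Taking roots gives the bound. \qed
\end{proof}

For $\kappa<1$, many bags contain no fresh vertex at all. This forces many small subgraphs of a few particular sizes, and it is the reason for the jumps.

\begin{proposition}[Staircase bound]
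\label{prop:stair}
If $r\ge1$ is an integer and $\kappa<r/(r+1)$, then $\|G\|=\Omega(N^{1+r/(2r-1)})$.
\end{proposition}
\begin{proof}
Consider a hard ordering and its bags. Call an event \emph{bare} if its bag is a singleton. Bare events exist because $\kappa<1$. A \emph{segment} is the sequence of bags from one bare event to the next, both included. A segment with $j$ steps contains at least $j-1$ fresh vertices. Call it \emph{cheap} if $j\le r$ and it contains exactly $j-1$.

A segment that is not cheap has at least $r/(r+1)$ fresh vertices per step. The parts before the first and after the last bare event have at least one per step. If there are $c$ cheap segments, it follows that
\[
\kappa N\ge\frac r{r+1}\,(N-1-rc).
\]
Hence $c\ge3\eta N$ for large $N$, where $\eta>0$ depends only on $\kappa$ and $r$.

Let $D=2\|G\|/(\eta N)$. At most $\eta N$ vertices have degree above $D$, and each lies in at most two segments. So at least $\eta N$ cheap segments contain no such vertex. The vertices of such a segment with $j$ steps form a \emph{$j$-candidate}: a connected set of $2j$ vertices of degree at most $D$, exactly $j+1$ of which are events. Thus, in every hard ordering, there are at least $\eta N$ candidates with $j\le r$ whose events are consecutive.

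A connected set can be listed so that each vertex after the first is adjacent to an earlier one. So there are at most $(2j-1)!\,nD^{2j-1}$ $j$-candidates. In a uniformly random hard ordering, $j+1$ given events occupy $j+1$ given positions with probability $O(N^{-j-1})$, because each of their types has $\Omega(N)$ events. They are therefore consecutive with probability $O(N^{-j})$. Taking expectations,
\[
\eta N\le\sum_{j=1}^rO(N\cdot D^{2j-1}N^{-j}).
\]
So $D=\Omega(N^{j/(2j-1)})$ for some $j\le r$. Since $j/(2j-1)\ge r/(2r-1)$ and $\|G\|=\eta ND/2$, the bound follows. \qed
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $\kappa\ge0$ and $0\le\gamma\le1/2$. If $\floor{\gamma N}$ of the $N$ events are acquires, every encoding with at most $\kappa N$ fresh clocks has $\Omega(N^{\theta(\kappa)})$ distinct order constraints.
\end{theorem}
\begin{proof}
Distinct edges of $G$ come from distinct order constraints. Apply Proposition~\ref{prop:count} if $\kappa\ge1$, and Proposition~\ref{prop:stair} if $(r-1)/r\le\kappa<r/(r+1)$. \qed
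\end{proof}

\begin{remark}
The bound does not depend on having to exclude ties. For $\gamma=1/2$ it holds even if soundness is demanded only of models in which all events have distinct clocks. To see this, add $\tau_{i+1}-\tau_i+1$ instead of $\tau_{i+1}-\tau_i$ in the proof of Proposition~\ref{prop:tograph}. This exchanges $x_i$ and $x_{i+1}$ and preserves the order of all other pairs of events. In a hard ordering, every such exchange leaves an acquire with the wrong value or with no release before it.
\end{remark}

\section{Subquadratic encodings}
\label{sec:upper}

We now construct sparse universal graphs (Theorem~\ref{thm:graph}). Fix integers $r\ge1$ and $t\ge\max\{1,r-1\}$, and let
\[
\kappa=t/r\ge1/2,\qquad|Z|=\floor{\kappa N},\qquad\Delta=N^{1/(1+\kappa)}\log N.
\]
The plan is to cut an ordering into blocks of $r$ steps and to serve each block by a tree with $t$ fresh vertices. The tree must spread these vertices evenly. Rooted trees with this kind of balance also appear in extremal graph theory~\cite{BC}; ours must in addition split into bags.

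\begin{definition}[Comb]
Let $\ell_0=0$ and $\ell_i=\ceil{\kappa i}-\ceil{\kappa(i-1)}$ for $1\le i\le r$. For $0\le i\le r$, the $i$-th \defn{leg} is a path that consists of a \defn{root} $a_i$ followed by $\ell_i$ \defn{inner} vertices. Its last vertex is its \defn{head}. The \defn{comb} $T$ is obtained by joining the heads of consecutive legs.
\end{definition}

The comb has $t$ inner vertices. For $1\le i\le r$ we have $1\le\ell_i\le\ceil\kappa$, except that $\ell_r=0$ when $t=r-1$. So every root is a leaf whose neighbour is inner. For $t=1$ and $r=2$, the comb is the star of Example~\ref{ex:star}.

\begin{proposition}[Balance]
\label{prop:balance}
If a connected set $S$ of inner vertices is adjacent to exactly $\rho\ge2$ roots, then $|S|\ge\kappa(\rho-1)$.
\end{proposition}
\begin{proof}
Let $a_i$ and $a_j$ be the first and the last of these roots. We have $\ell_i+\cdots+\ell_j\ge\kappa(j-i)$. For $i=0$ the sum is $\ceil{\kappa j}$. For $i\ge1$ it suffices that $\ceil{\kappa(i-1)}\le\kappa i$. This is clear if $\kappa\ge1$, and it reads $i-1\le i-i/r$ if $t=r-1$.

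Since $S$ is connected, it contains all inner vertices of the legs of the $\rho$ roots, and the heads of the other $j-i+1-\rho$ legs between them. Each of those other legs has at most $\ceil\kappa-1\le\kappa$ inner vertices outside $S$. Hence $|S|\ge\kappa(j-i)-\kappa(j-i+1-\rho)=\kappa(\rho-1)$. \qed
\end{proof}

At a jump of $\theta$ we cannot afford to waste a constant fraction of the fresh vertices. The last blocks must therefore be served when few vertices are left to choose from. We prepare for this by giving some vertices larger degrees.

\begin{definition}[Ranked random graph]
Number the events $1,\ldots,N$ and, separately, the fresh vertices $1,\ldots,|Z|$. Call these numbers \defn{ranks}. In the random graph $\mathbf G$ on $X\cup Z$, two distinct vertices of ranks $i$ and $j$ are adjacent with probability $\min\{1,\Delta/\min\{i,j\}\}$, independently of all other pairs.
\end{definition}

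Vertices of rank at most $\Delta$ are \defn{full}, i.e. adjacent to all others. The expected number of edges is $O(N\Delta\log N)$. By Chebyshev's inequality, the same bound holds for $\|\mathbf G\|$ with probability $1-o(1)$.

We use Janson's inequality~\cite[Theorem~2.14]{JLR} in the following form. Let $A_1,\ldots,A_s$ be sets of potential edges in a graph with independent edges. Let $\mu$ be the expected number of sets that are entirely present. Let $\Lambda$ be the sum of $\Pr[A_i\cup A_j\text{ is present}]$ over all ordered pairs $(i,j)$ with $A_i\cap A_j\ne\emptyset$, including $i=j$. Then the probability that no $A_i$ is entirely present is at most $\exp(-\mu^2/(2\Lambda))$.

\begin{proposition}[Finding a comb]
\label{prop:comb}
Fix $K\ge1$ and $\varepsilon>0$. With probability $1-o(1)$, the following holds for all integers $m$ with $\Delta/K\le m\le N$. Put $k=\ceil{\varepsilon m}$, and call a vertex \defn{low} if its rank is at most $Km$. Take any
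\begin{itemize}
\item set $F$ of $k$ pairwise disjoint tuples $(e_0,\ldots,e_r)$ of distinct events,
\item pairwise disjoint $k$-element sets $U_y\subseteq Z$, one for each inner vertex $y$ of $T$,
\item root $a_i$, with neighbour $y^*$.
\end{itemize}
Suppose that all vertices of $U_y$ are low for every $y\ne y^*$. Suppose also that either all vertices of $U_{y^*}$ are low, or $e_i$ is low in every tuple of $F$. Then $\mathbf G$ contains a copy of $T$ that maps $(a_0,\ldots,a_r)$ to a tuple of $F$ and each inner vertex $y$ into $U_y$.
\end{proposition}
\begin{proof}
For each $m$ there are $\exp(O(m\log N))$ choices of $F$, the $U_y$ and $i$. By the union bound, it suffices to show that a fixed choice fails with probability $\exp(-\Omega(m\log^2N))$.

Call an edge of $T$ \emph{light} if it joins $y^*$ to a root other than $a_i$, and \emph{heavy} otherwise. There are $k^{t+1}$ potential copies of $T$. In each, the image of a heavy edge has a low endpoint, and the image of a light edge has an endpoint in $X$. These images are therefore present with probability at least
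\[
p=\Delta/(Km)\qquad\text{and}\qquad p'=\Delta/(KN)\le p,
\]
respectively. By disjointness, a pair of vertices is the image of at most one edge of $T$. So, after deleting edges at random, we may assume that the probabilities are exactly $p$ and $p'$. Note that $kp=\Theta(\Delta)$.

For a set $S$ of inner vertices, let $\pi(S)$ be the product of the probabilities of the edges of $T$ inside $S$. Let $\pi^+(S)$ also include the edges between $S$ and the roots. Choose two potential copies independently and uniformly. They agree on all vertices of $S$ with probability $k^{-|S|}$, and independently they use the same tuple with probability $1/k$. If $S$ is exactly the set of inner vertices on which they agree, their common edges are present with probability $\pi^+(S)$ if the tuples are equal, and $\pi(S)$ otherwise. Hence
\begin{equation}
\label{eq:janson}
\frac{\Lambda}{\mu^2}\le\sum_{S\text{ spans an edge}}\frac1{k^{|S|}\pi(S)}\;+\;\frac1k\sum_{S\ne\emptyset}\frac1{k^{|S|}\pi^+(S)}.
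\end{equation}
Both sums have a bounded number of terms. All edges between inner vertices are heavy. So if $S$ has $c$ components and spans an edge, then $k^{|S|}\pi(S)=k^c(kp)^{|S|-c}=\Omega(m\Delta)$.

For the second sum we show $k^{|S|}\pi^+(S)=\Omega(\log^2N)$. This quantity is multiplicative over components, so let $S$ be connected and adjacent to $\rho$ roots. If $\rho=0$, it equals $k(kp)^{|S|-1}=\Omega(\Delta)$. If $\rho\ge1$, some edge from $S$ to a root is heavy: $y^*a_i$ if $y^*\in S$, and any such edge otherwise. So at least $|S|$ of the $|S|-1+\rho$ edges are heavy, and
\[
k^{|S|}\pi^+(S)\ge(kp)^{|S|}(p')^{\rho-1}=\Omega\bigl(\Delta^{|S|+\rho-1}/N^{\rho-1}\bigr).
\]
For $\rho=1$ this is $\Omega(\Delta)$. For $\rho\ge2$, Proposition~\ref{prop:balance} gives $|S|+\rho-1\ge(1+\kappa)(\rho-1)$. By the choice of $\Delta$, the bound is then $\Omega((\log N)^{|S|+\rho-1})$, and the exponent is at least two.

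Thus \eqref{eq:janson} is $O(1/(m\log^2N))$, and Janson's inequality completes the proof. \qed
\end{proof}

The proposition lets us use up either a block or a fresh vertex of high rank, provided the other ingredients have low rank. The next proof alternates between the two. Clearing away leftovers with material saved for later is an idea familiar from iterative absorption~\cite{BGKLMO}.

\begin{theorem}[Sparse universal graphs]
\label{thm:graph}
Let $\kappa=t/r$ with fixed integers $r\ge1$ and $t\ge\max\{1,r-1\}$. With probability $1-o(1)$, the graph $\mathbf G$ with $\floor{\kappa N}$ fresh vertices is $\ceil\kappa$-universal and has $O(N^{1+1/(1+\kappa)}\log^2N)$ edges.
\end{theorem}
\begin{proof}
The edge bound was noted above. Assume that $N$ is large and that the conclusion of Proposition~\ref{prop:comb} holds for $\varepsilon=1/(64t(r+1))$ and a constant $K$, chosen below, that depends only on $r$ and $t$. Fix an ordering of $X$, and start with singleton bags.

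\smallskip\noindent\emph{Cutting the ordering.}
Let $h=\floor{\Delta/r}$ and $m_0=\floor{h/(4r)}$. The $h$ events of least rank are full, so every step that involves one of them is an edge. The other events form at most $h+1$ maximal intervals of the ordering. Divide the steps of each interval into \emph{blocks} of $r$ consecutive steps and one \emph{remainder} of fewer than $r$ steps. We identify each such piece with its tuple of events $(e_0,e_1,\ldots)$. Neighbouring pieces share an end event. Let $M$ be the total number of blocks.

To \emph{serve} a piece is to enlarge bags so that an edge joins the two bags of each of its steps. We have two ways to do this. A piece with $j$ steps can be served by $\ceil{j/2}$ full fresh vertices, one added to the bag of each of $e_1,e_3,\ldots$. A block can also be served by a copy of $T$ rooted at its events: add the inner vertices of the $i$-th leg to the bag of $e_i$. Neither method enlarges the bag of $e_0$. So each bag is enlarged at most once, by at most $\ceil\kappa$ vertices, and stays connected. It remains to serve all pieces with disjoint sets of fresh vertices.

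\smallskip\noindent\emph{The budget.}
Let $q_0$ be the number of full vertices needed for all remainders. An interval with $b$ blocks and a remainder of $j$ steps has $br+j+1$ events. Since $\kappa\ge1/2$, we have $tb+\ceil{j/2}\le\kappa(br+j+1)$. Summing over the intervals gives $tM+q_0\le\kappa(N-h)$. Since $rm_0\le h/4$, we obtain
\[
q_0+rm_0+tM\le|Z|\qquad\text{and}\qquad q_0+rm_0\le r(h+1)/2+h/4\le\Delta.
\]
Reserve the $q_0+rm_0$ fresh vertices of least rank. They are full, and they suffice for all remainders and for any $m_0$ blocks. We serve all but at most $m_0$ blocks by combs on the next $tM$ fresh vertices.

\smallskip\noindent\emph{The stages.}
We keep two lists. The first consists of these $tM$ vertices, indexed from $1$ in order of rank. The second consists of the $M$ blocks, indexed from $1$ in order of the least rank among their events. For $m=M,M-1,\ldots,m_0+1$, stage $m$ consumes one block and $t$ vertices. At its start, $m$ blocks and $tm$ vertices are \emph{live}, i.e. not yet consumed.

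At stage $m$, the \emph{window} of the vertex list consists of the live vertices of index above $(t-\frac14)m$. The window of the block list consists of the live blocks of index above $\frac34m$. Each stage consumes only elements of its windows. The thresholds decrease from stage to stage, so all elements up to the current thresholds are live. Each window therefore has exactly $\ceil{m/4}$ elements. Its \emph{front} and its \emph{back} are the $\ceil{m/16}$ elements of least and of greatest index, respectively. The rule is as follows:
\begin{itemize}
\item if $m$ is even, serve a front block with one back vertex and $t-1$ front vertices;
\item if $m$ is odd, serve a back block with $t$ front vertices.
\end{itemize}
Assuming that all earlier stages followed the rule, we show that stage $m$ can do so.

\smallskip\noindent\emph{Front elements have index at most $2tm$.}
Consider either list, and call an element \emph{late} if its index exceeds $2tm$. If $M\le2m$, there are no late elements. Otherwise, all late elements that were live at stage $2m$ lay in the window of that stage, so there were at most $\ceil{m/2}$ of them. At least $\floor{m/2}$ of the stages $2m,\ldots,m+1$ consume a back element of the list. The backs of these stages have at most $\ceil{m/8}$ elements. So the consumed back element is late whenever at least $\ceil{m/8}$ late elements are live. Hence at most $\ceil{m/8}$ late elements are live at stage $m$. As $m>m_0$ is large, $\ceil{m/4}-\ceil{m/8}\ge\ceil{m/16}$, and the front contains no late element.

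\smallskip\noindent\emph{Carrying out stage $m$.}
A front vertex now has rank at most $\Delta+2tm$. At most $h+r(h+1)$ events lie in no block. Any event of smaller rank than all events of a given block is among these or lies in a block of smaller index. So every front block contains an event of rank at most $h+r(h+1)+2tm(r+1)$. Since $m>m_0=\Theta(\Delta)$, both rank bounds are at most $Km$ for a suitable $K=K(r,t)$. In particular $m\ge\Delta/K$.

If $m$ is even, at least $m/(16(r+1))$ front blocks have a low event at the same position $i$. Taking every other one of them along the ordering gives pairwise disjoint blocks, of which we choose $k=\ceil{\varepsilon m}$ as $F$. Choose $U_{y^*}$ in the back of the vertex window, and the other $U_y$ disjointly in its front. If $m$ is odd, choose $k$ pairwise disjoint back blocks as $F$, take $i=0$, and choose all $U_y$ disjointly in the front. These choices are possible because $k\le m/(32(r+1))$ and $tk\le m/16$. In both cases Proposition~\ref{prop:comb} supplies the comb that the rule requires.

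After the last stage at most $m_0$ blocks are left. The reserved vertices serve them and the remainders. \qed
\end{proof}

\begin{theorem}[Clock--constraint trade-off]
\label{thm:main}
Fix $\kappa\ge0$. For every mix of $N$ releases and acquires, there is an encoding with at most $\kappa N$ fresh clocks and total size $N^{\theta(\kappa)+o(1)}$. If $\kappa<1$ or $\kappa$ is rational, it can be chosen with $O(N^{\theta(\kappa)}\log^2N)$ order constraints and total size $O(N^{\theta(\kappa)}\log^3N)$. If $\floor{\gamma N}$ events are acquires, for fixed $0\le\gamma\le1/2$, then the least possible number of order constraints is $N^{\theta(\kappa)+o(1)}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:fromgraph}, the upper bounds require only suitable universal graphs. For $\kappa<1/2$, take the complete graph on $X$, which is $0$-universal. For $(r-1)/r\le\kappa<r/(r+1)$ with $r\ge2$, apply Theorem~\ref{thm:graph} with $t=r-1$. For rational $\kappa\ge1$, apply it with $t/r=\kappa$. For irrational $\kappa>1$, apply it to rationals that approach $\kappa$ from below, and use the continuity of $\theta$ on $[1,\infty)$. The lower bound is Theorem~\ref{thm:lower}. \qed
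\end{proof}

For the budget of Horn and Kroening, Theorems~\ref{thm:lower} and~\ref{thm:main} give the following.

\begin{corollary}[One fresh clock per acquire]
\label{cor:acquire}
Suppose that $R$ of the $N$ events are acquires, and allow $R$ fresh clocks. If $R=\floor{\gamma N}$ for fixed $\gamma<1/2$, then $\Omega(N^2)$ order constraints are necessary. If $R\ge\floor{N/2}$, then $O(N^{5/3}\log^2N)$ suffice. If $R=\floor{N/2}$, then $\Omega(N^{5/3})$ are necessary.
\end{corollary}

Without acquires, consistency says only that the clocks are pairwise different. The case $\gamma=0$ of Theorem~\ref{thm:main} therefore also gives the trade-off for expressing the SMT predicate \texttt{distinct} by comparisons.

\section{Concluding remarks}

For encodings that only compare clocks, we have determined the worst-case exponent of the number of order constraints for every linear budget of fresh clocks. Any fixed budget below one fresh clock per two accesses leaves the exponent at two. From there it falls in infinitely many jumps, and it becomes continuous at one fresh clock per access.

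The subquadratic encodings can be sampled in polynomial time. They are sound for every outcome of the sampling and complete with probability $1-o(1)$. We do not have an explicit construction. We have also left open the logarithmic factors, and the lower bounds when acquires are in the majority. Formulas with arithmetic on clocks or with function symbols lie outside our lower bounds. Finally, our results concern size alone. As~\cite{HHK} shows, a smaller encoding may still need exponentially long DPLL($\mathcal T$) proofs, and the effect of fresh clocks on proof length remains to be understood.

\begin{thebibliography}{99}
\bibitem{AKT} Alglave, J., Kroening, D., Tautschnig, M.: Partial orders for efficient bounded model checking of concurrent software. In: CAV (2013). arXiv:1301.1629
\bibitem{HK} Horn, A., Kroening, D.: On partial order semantics for SAT/SMT-based symbolic encodings of weak memory concurrency. In: FORTE (2015). arXiv:1504.00037
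\bibitem{HHK} Hadarean, L., Horn, A., King, T.: A concurrency problem with exponential DPLL($\mathcal T$) proofs. arXiv:1506.01602 (2015)
\bibitem{GPFHM} Gavrilenko, N., Ponce-de-Le\'on, H., Furbach, F., Heljanko, K., Meyer, R.: BMC for weak memory models: Relation analysis for compact SMT encodings. In: CAV (2019)
\bibitem{HSF} He, F., Sun, Z., Fan, H.: Satisfiability modulo ordering consistency theory for multi-threaded program verification. In: PLDI (2021)
\bibitem{KSV} Ku\v{c}era, P., Savick\'y, P., Vorel, V.: A lower bound on CNF encodings of the at-most-one constraint. Theor. Comput. Sci. 762 (2019)
\bibitem{EKMS} Emdin, G., Kulikov, A.S., Mihajlin, I., Slezkin, N.: CNF encodings of parity. In: MFCS (2022)
\bibitem{S} Subercaseaux, B.: Asymptotically smaller encodings for graph problems and scheduling. arXiv:2506.14042 (2025)
\bibitem{BCGT} Ben-Sasson, E., Chiesa, A., Genkin, D., Tromer, E.: Fast reductions from RAMs to delegatable succinct constraint satisfaction problems. In: ITCS (2013)
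\bibitem{PY} Pippenger, N., Yao, A.C.: Rearrangeable networks with limited depth. SIAM J. Algebraic Discrete Methods 3 (1982)
\bibitem{Sh} Shannon, C.E.: Memory requirements in a telephone exchange. Bell Syst. Tech. J. 29 (1950)
\bibitem{BC} Bukh, B., Conlon, D.: Rational exponents in extremal graph theory. J. Eur. Math. Soc. 20 (2018)
\bibitem{JLR} Janson, S., {\L}uczak, T., Ruci\'nski, A.: Random Graphs. Wiley (2000)
\bibitem{BGKLMO} Barber, B., Glock, S., K\"uhn, D., Lo, A., Montgomery, R., Osthus, D.: Minimalist designs. Random Struct. Algorithms 57 (2020)
\end{thebibliography}

\end{document}
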